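# Optimal Breakdown Points for Feature Selection in Ultra-High Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Insolia, Kenney, Chiaromonte and Felici (2020) give two separate guarantees for their mixed-integer estimator: a breakdown point that does not depend on the number $p$ of features, and an oracle property for exponentially large $p$. We determine how far any method can combine the two, by finding the largest fraction of cases that an adversary can replace without changing a correctly selected model. We assume independent standard Gaussian features, Gaussian errors and a known number $p_0$ of active features. Let $\kappa$ be the smallest absolute active coefficient divided by the noise standard deviation. If $p_0=o(n)$ and $p_0\kappa^2\to\infty$, the optimal fraction is

$$\min\left\{\frac1\pi\arctan\frac{\kappa}{\sqrt2},\ \frac12\left(1-\frac{2p_0\log p}{n\log(1+p_0\kappa^2)}\right)_+\right\}+o(1).$$

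One selector, based on exhaustive search, attains it without knowing the coefficients or the noise level. A suitably tuned mixed-integer estimator attains it as $\kappa\to\infty$, but every tuning tolerates only a fraction $O(\kappa^2)+o(1)$ for small $\kappa$. For fixed $p_0$, $\log p\sim\alpha n$ and parameters in a compact set, we obtain the optimal fraction exactly from a variational problem for the law of one case.

## 1 Introduction

Many irrelevant features and a positive fraction of outliers each make feature selection harder, and the two difficulties interact. Among very many irrelevant features, some imitate the active ones on most cases by chance. Outliers then only have to cover the cases where the imitation fails.

Insolia et al. (2020) address both difficulties with a *mixed-integer program* (MIP) that selects $k_p$ features and trims $k_n$ cases. They state that its *breakdown point* (BdP) is $(k_n+1)/n$ for every $p$. They also state a *robustly strong oracle property* for $p$ exponential in $n$. The first result only keeps the estimate bounded, as they point out. The second assumes a separation condition on the contaminated design and the outliers. Neither says how many arbitrary outliers the selected model can withstand.

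We answer this question for Gaussian designs, with impossibility results for all methods and selectors that match them. When $p_0=o(n)$ and the total signal diverges, the answer has a closed form and is attained at all signal strengths simultaneously. When $p_0$ is fixed, the parameters lie in a compact set and $p$ is exponential in $n$, the answer is a total variation distance between two sets of laws. For equal, known coefficients it reduces to convex programs over laws on $\mathbb R^3$. To our knowledge, sharp thresholds in these regimes were previously available only for uncontaminated data.

Section 2 gives the model and reviews earlier work. Section 3 defines the breakdown point of a selector, constructs an optimal selector and states the results. Section 4 lists what remains open. The proofs are in the Supplementary Material.

## 2 Background

The clean sample $Z$ consists of $n$ independent cases $(x_i,y_i)$, where

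$$y_i=x_i^T\beta+\sigma\varepsilon_i,\qquad x_i\sim N(0,I_p),\qquad \varepsilon_i\sim N(0,1),$$

and $\varepsilon_i$ is independent of $x_i$. The support $S$ of $\beta$ has known size $p_0$, with $1\le p_0<p$. We write $\vartheta=(\beta,\sigma)$, $P_\vartheta$ for the law of $Z$, and $\kappa=\min_{j\in S}|\beta_j|/\sigma$. The distance $d(Z,Z')$ counts the cases in which two samples differ. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL.

Without the ridge constraint and the big-$\mathcal M$ bounds, the MIP with $k_p=p_0$ is the trimmed problem

$$\min_{\|\beta\|_0\le p_0}\ \sum_{i=1}^{n-k_n}\rho\big(|y-X\beta|_{i:n}\big).\tag{1}$$

Here $|\cdot|_{i:n}$ is the $i$-th smallest absolute entry, and the main choice of loss is $\rho(t)=t^2$.

Without outliers, the limits of feature selection are well understood. Wainwright (2009) and Gao and Aragam (2025) give the order of the required sample size, and Verzelen (2012) describes the deterioration when $p_0\log p$ exceeds $n$. For fixed $p_0$, Jin et al. (2011) found the sharp threshold. With equal coefficients it is $n=2p_0\log p/\log(1+p_0\kappa^2)$. Scarlett and Cevher (2017) extend sharp thresholds to other models and sparsity levels.

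With outliers, minimax estimation rates for sparse regression have been studied up to constant factors (Gao 2020; Li and Neykov 2026). Such rates do not locate a threshold at a fixed contamination level. Total variation is the classical source of lower bounds here (Donoho and Liu 1988). Estimators that use only residuals have bias of square-root order in the contamination (He and Simpson 1993; Yohai and Zamar 1993). Chen et al. (2013) showed that exhaustive search over features and cases can lose the support earlier than a simple trimmed-correlation method. Werner (2023) introduced a breakdown point for variable selection, based on losing all relevant variables.

Two devices in our lower bounds come from information theory. The first chooses a plausible alternative from part of the data and then imitates it on the rest (Dey et al. 2013), as in the Singleton bound for codes. The second is soft covering (Han and Verdú 1993; Steinberg 1998).

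## 3 Proposed methodology

### 3.1 Selection breakdown point

A *selector* $\hat S$ maps samples to sets of features. As in Insolia et al. (2020), breakdown refers to the replacement model of Donoho and Huber (1983). Thus outliers may affect both the response and the design, and may depend on the clean sample.

**Definition (Selection BdP).** The selection BdP of $\hat S$ at a sample $Z$ with true support $S$ is

$$\epsilon^*=\frac1n\min\{d(Z,\tilde Z):\hat S(\tilde Z)\ne S\},$$

with $\epsilon^*=1$ if there is no such $\tilde Z$.

Selectors are arbitrary maps, so probabilities of events $\{\epsilon^*\ge t\}$ are inner probabilities where necessary. Our first two results use

$$\nu(\kappa)=\frac{2p_0\log p}{n\log(1+p_0\kappa^2)},\qquad b(\kappa)=\min\left\{\frac1\pi\arctan\frac\kappa{\sqrt2},\ \frac{(1-\nu(\kappa))_+}{2}\right\}.\tag{2}$$

One can read $\nu$ as the fraction of the sample needed to select the model from clean data.

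### 3.2 Construction of the selector

Fix an accuracy $\eta\in(0,1)$ and put $\zeta=\eta/2$. The constants $q_0$, $M$ and $K$ below depend only on $\eta$ and are chosen in Appendix A.

Call $\vartheta$ *admissible* if $p_0\kappa^2\ge K$ and $b(\kappa)\ge\eta$. For admissible $\vartheta$, let $T_\vartheta$ be the set of samples satisfying the following conditions for all $1\le m\le p_0$.

**(C1)** $\sum_i(y_i-x_i^T\beta)^2\le2n\sigma^2$.

**(C2)** For every $0<q\le q_0$ and every $\beta'$ with at most $m$ non-zero entries outside $S$,

$$\#\{i:|y_i-x_i^T\beta'|<q\|\beta'-\beta\|\}\le\zeta n+\frac{m\log p}{\log(1/q)}.$$

**(C3)** Suppose $m\kappa^2<M$. Let $v$ be any unit vector with at most $m$ non-zero entries outside $S$, and let $I$ be any interval. Then the fraction of cases with $x_i^Tv\ne0$ and $(y_i-x_i^T\beta)/x_i^Tv\in I$ is within $\zeta$ of the Cauchy$(0,\sigma)$ probability of $I$.

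Given a possibly contaminated sample $\tilde Z$, the selector looks for an admissible $\vartheta$ such that

$$d(\tilde Z,T_\vartheta)<n\,(b(\kappa)-\eta),\tag{3}$$

and returns its support. If there is none, it returns an arbitrary set. We prove that all solutions of (3) have the same support. Condition (C2) excludes distant competitors, and (C3) excludes nearby ones.

### 3.3 Theoretical results

The results fall into two groups. The first concerns a large total signal $p_0\kappa^2$, and places no upper limit on $p$.

**Proposition 1 (Optimal selection BdP).** For every $\eta\in(0,1)$ there is $K$ such that the following hold whenever $n\ge Kp_0$.

1. The selector (3) satisfies $P_\vartheta(\epsilon^*\ge b(\kappa)-\eta)\ge1-\eta$ for every $\vartheta$ with $p_0\kappa^2\ge K$.
2. For every selector and every $\kappa$ with $p_0\kappa^2\ge K$, there is a support $S$ such that $P_\vartheta(\epsilon^*\ge b(\kappa)+\eta)\le\eta$ at $\beta=\kappa1_S$, $\sigma=1$.

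In this regime, and up to an arbitrarily small change in $\epsilon$, a contamination level $\epsilon<1/2$ can be tolerated exactly when

$$\kappa>\sqrt2\tan(\pi\epsilon)\qquad\text{and}\qquad(1-2\epsilon)\,n>\frac{2p_0\log p}{\log(1+p_0\kappa^2)}.$$

Each outlier therefore costs two observations. Part 2 applies even to selectors that know $\sigma$ and the values of the coefficients, while the selector in Part 1 knows neither.

We next compare the MIP with this limit. Let $\tau(\kappa)=\mathrm{TV}(N(0,1),N(0,1+\kappa^2))$.

**Proposition 2 (Selection BdP of the MIP).** For every $\eta\in(0,1)$ there is $K$ such that, if $n\ge Kp_0$, each statement below holds with probability at least $1-\eta$.

1. If $\kappa^2\ge K$, $\rho(t)=t^2$ and $0\le k_n\le n(b(\kappa)-\eta)$, the support selected by (1) has $\epsilon^*\ge(k_n+1)/n$.
2. For any $\kappa$, one can replace at most $n\{\tau(\kappa)/(1+\tau(\kappa))+\eta\}$ cases so that no solution of (1) has support $S$. The same replacement works for all strictly increasing losses $\rho$ and all $k_n<n-p_0$.

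For strong signals, the value $(k_n+1)/n$ thus carries over to selection as far as Proposition 1 allows for any method. For weak signals, $\tau(\kappa)\sim\kappa^2/\sqrt{2\pi e}$, whereas the first term of (2) is asymptotic to $\kappa/(\pi\sqrt2)$. The main simulation of Insolia et al. (2020) has $\kappa^2=5/4$. There $\tau/(1+\tau)\approx0.162$, and the first term of (2) is about $0.213$. Part 2 uses the classical leverage construction and is an explicit form of the weakness observed by Chen et al. (2013).

The second group of results concerns fixed $p_0$ and $(\log p)/n\to\alpha\in[0,\infty)$, with $p\ge2p_0$. Assume that $(\beta_S,\sigma)$ lies in a known compact set $\Theta\subset(\mathbb R\setminus\{0\})^{p_0}\times(0,\infty)$ that is invariant under permutations of the coefficients.

For $1\le m\le p_0$, consider one case with only $p_0+m$ features, and the two supports

$$I_0=\{1,\dots,p_0\},\qquad I_1=\{m+1,\dots,p_0+m\}.$$

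For a law $Q$ of this case, let $Q_J$ be the law of $(x_J,y)$. For $I\in\{I_0,I_1\}$, let $\mathcal K_m(I)$ consist of the laws $Q$ such that

$$\mathrm{KL}(Q_{I\cup A}\,\|\,P_{I\cup A})\le\alpha|A|\qquad\text{for all }A\subseteq I^c,\tag{4}$$

where $P$ is the regression law with support $I$ and some parameter in $\Theta$. The choice $A=\emptyset$ forces $Q_I=P_I$. Define

$$b_\Theta(\alpha)=\frac12\min_{1\le m\le p_0}\ \inf\{\mathrm{TV}(Q,Q'):Q\in\mathcal K_m(I_0),\ Q'\in\mathcal K_m(I_1)\}.$$

**Proposition 3 (Optimal selection BdP for fixed sparsity).** Let $\eta>0$, and take infima over all supports and all parameters in $\Theta$.

1. There are selectors with $\inf_\vartheta P_\vartheta(\epsilon^*\ge b_\Theta(\alpha)-\eta)\to1$.
2. All selectors satisfy $\inf_\vartheta P_\vartheta(\epsilon^*\ge b_\Theta(\alpha)+\eta)\to0$.

The set $\mathcal K_m(I)$ describes the empirical laws that can be found in a clean sample by searching its irrelevant features. The adversary can perform this search before replacing any case.

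For equal coefficients the formula simplifies. Let $P^t$ be the law of $(U,V,Y)$, where $Y=\sqrt t\,U+\varepsilon$ and $U,V,\varepsilon$ are independent standard Gaussians. Write $Q^\circ$ for $Q$ with $U$ and $V$ exchanged, and define the convex program

$$F(t,R)=\frac12\min\{\mathrm{TV}(Q,Q^\circ):Q_{UY}=P^t_{UY},\ \mathrm{KL}(Q\|P^t)\le R\}.$$

**Proposition 4 (Equal coefficients).** If $\Theta=\{(\kappa,\dots,\kappa;1)\}$, then

$$b_\Theta(\alpha)=\min_{1\le m\le p_0}F(m\kappa^2,m\alpha).$$

Moreover, $F(t,R)>0$ if and only if $R<\frac12\log(1+t)$, and

$$F(t,R)\le\frac1\pi\arctan\sqrt{t/2}\,\left(1-\frac{2R}{\log(1+t)}\right)_+,\tag{5}$$

with equality at $R=0$.

For equal coefficients, then, $b_\Theta(\alpha)$ vanishes exactly at the threshold of Jin et al. (2011), and Proposition 4 extends that threshold to positive contamination. For $\alpha$ strictly between zero and the threshold, (5) with $m=1$ and $m=p_0$ shows that $b_\Theta(\alpha)$ is strictly below the limits of both terms in (2). Weak signal and high dimension act separately in Proposition 1, but they compound when the total signal is bounded.

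## 4 Final remarks

The BdP of a coefficient estimate can be independent of $p$, but the BdP of the selected model cannot. In the regimes above we found its optimal value and showed that the MIP reaches it for strong signals.

Our optimal selectors use exhaustive search, and we make no claim about efficient algorithms. We do not treat correlated features, unknown $p_0$, or $p_0$ proportional to $n$. For fixed $p_0$, we do not know whether equal coefficients are least favorable among all coefficients above a given size. Finally, our outliers depend on the clean sample. Mean shifts fixed in advance may allow higher contamination, and our bounds do not contradict oracle properties proved for separated outliers.

# Supplementary Material

## Appendix A: Theoretical results

We begin with three lemmas.

**Lemma A.1 (Coupling).** Consider a sequence of problems with $n\to\infty$. Suppose there are random $(\vartheta,Z,\vartheta',Z')$, with $\vartheta,\vartheta'$ in a finite set $\mathcal V_n$, such that:

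- the conditional law of $Z$ given $\vartheta$ is uniformly within $o(1)$ of $P_\vartheta$ in total variation, and likewise for $Z'$ given $\vartheta'$;
- with probability tending to one, $S\ne S'$ and $d(Z,Z')\le2nt_n$.

Then $\min_{\vartheta\in\mathcal V_n}P_\vartheta(\epsilon^*\ge t_n+\eta)\to0$ for all selectors and all $\eta>0$.

*Proof.* Suppose that along a subsequence all these probabilities exceed some $c>0$. For a product measure and a set $G$, we have $P(G)\,P(d(Z,G)\ge u)\le e^{-u^2/n}$ (Talagrand 1995, Section 2.1). Since $n\epsilon^*$ is 1-Lipschitz for $d$, it follows that $P_\vartheta(\epsilon^*\ge t_n+\eta/2)\to1$ uniformly on $\mathcal V_n$.

Hence, with probability tending to one, this inequality holds at both $Z$ and $Z'$. But some sample lies within $nt_n+1$ of both, and at that sample the selector cannot return both $S$ and $S'$. ∎

**Lemma A.2 (Small singular values).** There is an absolute constant $C\ge1$ such that, for a $k\times D$ standard Gaussian matrix $G$ with $D\le k$, and for $0<q\le1$,

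$$P\Big(\min_{\|v\|=1}\|Gv\|\le q\sqrt k\Big)\le C^kq^{k-D}.$$

*Proof.* This estimate is standard. Take a $q$-net of the unit sphere with at most $(3/q)^D$ points. If $v$ is within $q$ of a net point $v_0$, then $v=cv_0+w$ with $c\ge1/2$, $w\perp v_0$ and $\|w\|\le q$. Thus $\|Gv\|\le q\sqrt k$ implies

$$\|Gv_0\|\le2q(\sqrt k+\|G_\perp\|),$$

where $G_\perp=G(I-v_0v_0^T)$ is independent of $Gv_0$.

We have $P(\|Gv_0\|\le u\sqrt k)\le(u\sqrt e)^k$. The tail bound $P(\|G\|>2\sqrt k+u)\le e^{-u^2/2}$ gives $E(1+\|G_\perp\|/\sqrt k)^k\le C_1^k$ for an absolute $C_1$. Condition on $G_\perp$ and sum over the net. ∎

**Lemma A.3 (Cauchy separation).** If $\delta^2\ge\kappa^2\sigma^2+\kappa'^2\sigma'^2$, there is an interval whose probabilities under Cauchy$(0,\sigma)$ and Cauchy$(\delta,\sigma')$ differ by at least

$$\frac1\pi\arctan\frac\kappa{\sqrt2}+\frac1\pi\arctan\frac{\kappa'}{\sqrt2}.$$

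*Proof.* Comparing the two densities is a quadratic inequality, so their total variation distance is attained on an interval. That distance is

$$\frac2\pi\arctan\sqrt{\frac{\delta^2+(\sigma-\sigma')^2}{4\sigma\sigma'}}$$

(Nielsen and Okamura 2023). Put $g(\ell)=\pi^{-1}\arctan u$, where $u=\sqrt{(e^\ell-1)/2}$. The distance equals $2g(\ell)$ with

$$e^\ell=\frac{\delta^2+\sigma^2+\sigma'^2}{2\sigma\sigma'}\ge\sqrt{(1+\kappa^2)(1+\kappa'^2)}.$$

The derivative $g'(\ell)=(1+2u^2)/\{4\pi u(1+u^2)\}$ is positive and decreasing in $u$. So $g$ is increasing and concave, and

$$2g(\ell)\ge g(\log(1+\kappa^2))+g(\log(1+\kappa'^2)).$$

This is the stated bound. ∎

We also use the Vapnik–Chervonenkis inequality. For a class of VC dimension at most $V\le n$, the probability that some empirical frequency deviates from its mean by more than $\zeta$ is at most $8(en/V)^Ve^{-n\zeta^2/32}$ (Devroye et al. 1996, Chapters 12–13).

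### Proof of Proposition 1(1)

Choose $q_0\in(0,1)$ with $2Cq_0^{\zeta/2}\le e^{-1}$, and put $B=\sqrt{2/\zeta}$. Choose $M$ so that, for all $t\ge M$,

$$B/\sqrt t\le q_0,\qquad \log(1+t)\le(1+\zeta)\log(t/B^2).$$

Finally, take $K$ sufficiently large in terms of these constants. Every admissible parameter has $\nu(\kappa)<1$.

*Step 1: $P_\vartheta(T_\vartheta)\ge1-\eta$ for admissible $\vartheta$.* Condition (C1) fails with probability at most $2/n$.

Suppose (C2) fails for some $m$, with the count equal to $k$. Then $k>\zeta n$ and

$$q\le q_{m,k}:=\min\{q_0,\ p^{-m/(k-\zeta n)}\}.$$

Let $A$ be a set of $\min(m,p-p_0)$ features outside $S$ such that $\beta'$ is supported in $S\cup A$. On the $k$ counted cases, the matrix $G$ with rows $(x_{i,S\cup A},\varepsilon_i)$ satisfies $\|Gv\|\le q_{m,k}\sqrt k$, where $v$ is the unit vector proportional to $(\beta-\beta',\sigma)$. This matrix has $D\le2p_0+1\le\zeta n/2$ columns.

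By Lemma A.2 and a union bound over $A$ and the $k$ cases, this event has probability at most

$$p^m(2C)^nq_{m,k}^{\,k-D}\le(2C)^nq_0^{\zeta n/2}\le e^{-n}.$$

So (C2) fails with probability at most $n^2e^{-n}$.

In (C3), each ratio has the Cauchy$(0,\sigma)$ law. For fixed $A$, the events involved are Boolean combinations of boundedly many half-spaces in dimension at most $2p_0+1$. Their VC dimension is therefore $O(p_0)$. There are at most $p^m$ choices of $A$, and $m\kappa^2<M$ gives

$$m\log p=\frac{m\,\nu(\kappa)\,n\log(1+p_0\kappa^2)}{2p_0}\le\frac{Mn}{2}\cdot\frac{\log(1+K)}K.$$

For large $K$, the VC inequality and a union bound show that (C3) fails with probability at most $e^{-n\zeta^2/64}$. Since $n\ge K$, the three failure probabilities sum to at most $\eta$.

*Step 2: a consequence of (C2).* Let $Z\in T_\vartheta$, and let $\beta'$ have at most $m\le p_0$ non-zero entries outside $S$. Suppose the numbers $\kappa',\sigma'>0$ satisfy

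$$\|\beta'-\beta\|^2\ge m\kappa'^2\sigma'^2,\qquad m\kappa'^2\ge M,\qquad\nu(\kappa')<1.$$

Apply (C2) with $q=B/(\sqrt m\,\kappa')$. Because $m/\log(1+m\kappa'^2)$ increases with $m$,

$$\#\{i:|y_i-x_i^T\beta'|<B\sigma'\}\le\zeta n+(1+\zeta)\frac{2m\log p}{\log(1+m\kappa'^2)}\le n(\nu(\kappa')+2\zeta).\tag{A.1}$$

*Step 3: separation.* Let $\vartheta,\vartheta'$ be admissible with $S\ne S'$, and let $Z\in T_\vartheta$ and $Z'\in T_{\vartheta'}$. We claim that

$$d(Z,Z')\ge n\,(b(\kappa)+b(\kappa')-3\zeta).\tag{A.2}$$

By symmetry, assume $\kappa\le\kappa'$. Put $m=|S'\setminus S|=|S\setminus S'|$ and $\delta=\|\beta'-\beta\|$. Then $\delta^2\ge m(\kappa^2\sigma^2+\kappa'^2\sigma'^2)$.

First suppose $m\kappa'^2\ge M$. By (C1), at most $\zeta n$ cases of $Z'$ have absolute residual at least $B\sigma'$ at $\beta'$. By (A.1), the samples therefore share at most $n(\nu(\kappa')+3\zeta)$ cases. Since $\nu(\kappa')\le\nu(\kappa)$, we have $1-\nu(\kappa')\ge b(\kappa)+b(\kappa')$. This gives (A.2).

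Now suppose $m\kappa'^2<M$. Then (C3) applies to both samples with $v=(\beta'-\beta)/\delta$. Consider the statistic

$$\frac{y-x^T\beta}{x^Tv}=\delta+\frac{y-x^T\beta'}{x^Tv}.$$

Its interval frequencies are within $\zeta$ of Cauchy$(0,\sigma)$ in $Z$, and within $\zeta$ of Cauchy$(\delta,\sigma')$ in $Z'$. Frequencies in the two samples differ by at most $d(Z,Z')/n$. Lemma A.3 gives (A.2).

*Step 4: conclusion.* Since $3\zeta<2\eta$, (A.2) and the triangle inequality show that all solutions of (3) have the same support. Hence $\epsilon^*\ge b(\kappa)-\eta$ on $T_\vartheta$ for admissible $\vartheta$. If $b(\kappa)<\eta$, there is nothing to prove. ∎

### Proof of Proposition 1(2)

If the claim fails, it fails along a sequence with $n/p_0\to\infty$ and $p_0\kappa^2\to\infty$. Put $\xi=\eta/4$. By Lemma A.1, it suffices to construct couplings with $t_n=b(\kappa)+2\xi$, using parameters of the form $(\kappa1_S,1)$.

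*First coupling.* Take supports that differ by one exchange, so that $\delta=\|\beta'-\beta\|=\sqrt2\kappa$. Put $v=(\beta'-\beta)/\delta$. The density of one case is larger under $\beta$ exactly when $(y-x^T\beta)/x^Tv<\delta/2$. This ratio is Cauchy$(0,1)$ under $\beta$ and Cauchy$(\delta,1)$ under $\beta'$. So the total variation distance between the two laws is $(2/\pi)\arctan(\kappa/\sqrt2)$.

Couple the cases maximally and independently. This suffices whenever the first term in (2) is at most $b(\kappa)+\xi$.

*Second coupling.* In the remaining case, $b(\kappa)=(1-\nu)_+/2$, $\kappa>\xi$ and $\nu>2\xi$, where $\nu=\nu(\kappa)$. Put

$$h=\lfloor n(\min(\nu,1)-\xi)\rfloor,\qquad H=\tfrac12\log(1+p_0\kappa^2).$$

Draw $S$ uniformly and generate $h$ cases from it. Draw $S'$ independently from the posterior given these cases. Complete the common cases to $Z$ using $S$, and to $Z'$ using $S'$. Both samples have exactly the required conditional laws, and $d(Z,Z')\le n-h\le2nt_n$ for large $n$.

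It remains to show that $P(S'=S)\to0$. Let $Q$ be the law of $h$ cases in which $y\sim N(0,1+p_0\kappa^2)$ is independent of $x$. Let $L_S$ be the likelihood ratio of model $S$ to $Q$. Under model $S$,

$$\log L_S\le hH+\sum_{i\le h}\frac{y_i^2}{2(1+p_0\kappa^2)}\le hH+n$$

with probability tending to one. Writing $w_S$ for the posterior weights,

$$P(S'=S,\ L_S\le e^{hH+n})=\binom p{p_0}^{-1}\sum_SE_Q\big[L_Sw_S1\{L_S\le e^{hH+n}\}\big]\le e^{hH+n}\binom p{p_0}^{-1}.$$

Since $p_0\log p=\nu nH$, the logarithm of the last bound is at most $-\xi nH+n+p_0\log p_0$. This tends to $-\infty$, because $H\to\infty$, $p_0=o(n)$ and $\log p_0\le2H+2\log(1/\xi)$. ∎

### Proof of Proposition 2

*Part 1.* Take $K\ge M$, so that $\vartheta$ is admissible and $\kappa^2\ge M$. Let $Z\in T_\vartheta$ and replace at most $k_n$ cases. By (C1), the optimal value of (1) is at most $2n\sigma^2$. So any solution $\beta'$ has absolute residual below $B\sigma$ on at least $n-2k_n-\zeta n$ original cases. By the assumption on $k_n$, this number is at least $n(\nu(\kappa)+3\zeta)$.

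Suppose the support $S'$ of $\beta'$ differs from $S$, and put $m=|S\setminus S'|\ge1$. Then $|S'\setminus S|\le m$ and $\|\beta'-\beta\|^2\ge m\kappa^2\sigma^2$. This contradicts (A.1) with $(\kappa',\sigma')=(\kappa,\sigma)$.

*Part 2.* Put $\tau=\tau(\kappa)$, $\xi=\eta/4$ and

$$n_0=\left\lceil\frac{n(\tau+3\xi)}{1+\tau+3\xi}\right\rceil.$$

For large $K$, this is within the allowed number of replacements, and $n-n_0\ge n/4$. Let $j$ be a weakest active feature and let $j'\notin S$. With $e_j$ denoting a coordinate vector, put $\beta'=\beta-\beta_je_j+te_{j'}$. Let $G(u)=P(\sigma|\varepsilon_1|\le u)$. For sufficiently small $t>0$,

$$P(|y-x^T\beta'|<u)\ge G(u)-\tau-\xi\qquad\text{for all }u>0.$$

Every $\tilde\beta$ supported in $S$ has $P(|y-x^T\tilde\beta|\le u)\le G(u)$. By the VC inequality, with probability at least $1-\eta$, both bounds hold uniformly for the frequencies in the last $n-n_0$ cases, with an additional error $\xi$.

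Choose $L$ larger than all absolute residuals of $\beta'$. Replace each of the first $n_0$ cases by $(x,y)=(Le_{j'}/t,\,L)$. The new cases have residual $0$ at $\beta'$ and residual $L$ at every $\tilde\beta$ supported in $S$. For $0<u<L$,

$$\begin{aligned}\#\{i:|y_i-x_i^T\tilde\beta|\le u\}&\le(n-n_0)(G(u)+\xi)\\&\le n_0+(n-n_0)(G(u)-\tau-2\xi)\\&\le\#\{i:|y_i-x_i^T\beta'|<u\}.\end{aligned}$$

For $u\ge L$, the last count is $n$, so the comparison of the two counts still holds.

Hence each ordered absolute residual of $\beta'$ is strictly smaller than the corresponding one of $\tilde\beta$, unless both vanish. Almost surely, no $\tilde\beta$ supported in $S$ has more than $p_0$ zero residuals. Since $n-k_n>p_0$, the vector $\beta'$ has a strictly smaller objective value than every such $\tilde\beta$. ∎

### Proof of Proposition 3

*Part 1.* Take nested finite partitions of $\mathbb R$ into intervals, indexed by $r$, that generate the Borel sets. A superscript $[r]$ denotes quantization of every coordinate by the $r$-th partition. Write $\hat Q$ for the empirical law of the sample and $P$ for the law of one case under $\vartheta$.

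Let $T^r_\vartheta$ consist of the samples such that

$$\mathrm{KL}\big(\hat Q^{[r]}_{S\cup A}\,\|\,P^{[r]}_{S\cup A}\big)\le\alpha|A|+1/r\tag{A.3}$$

for every $A\subseteq S^c$ with $|A|\le p_0$. On an alphabet with $c$ letters, the empirical law has divergence above $u$ from the true law with probability at most $(n+1)^ce^{-nu}$ (Cover and Thomas 2006, Section 11.2). There are at most $p^a=e^{n\alpha a+o(n)}$ sets $A$ of size $a$. Hence $P_\vartheta(T^r_\vartheta)\to1$ uniformly in $\vartheta$, for each fixed $r$.

Define $b_r$ like $b_\Theta(\alpha)$, but with quantized laws and with $\alpha|A|+1/r$ on the right of (4). Let $Z\in T_\vartheta^r$ and $Z'\in T^r_{\vartheta'}$, with $S\ne S'$. After relabeling, their quantized empirical laws on $(x_{S\cup S'},y)$ form a feasible pair for $b_r$. Therefore $d(Z,Z')\ge2nb_r$.

So we can define a selector that returns $S$ whenever $d(\tilde Z,T_\vartheta^r)<nb_r$ for some $\vartheta$ with support $S$. It has $\epsilon^*\ge b_r$ on $T_\vartheta^r$.

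It remains to show that $\liminf_rb_r\ge b_\Theta(\alpha)$. Take pairs that are optimal for $b_r$ to within $1/r$, along a subsequence attaining the lower limit. By compactness and a diagonal argument, we may assume that $m$ is constant, both parameters converge in $\Theta$, and the coarsenings of both laws to each fixed level $k$ converge.

Call the limits $Q^{[k]}$ and $Q'^{[k]}$, and let $P,P'$ be the regression laws at the limiting parameters. The limits are consistent in $k$. By data processing and lower semicontinuity, they satisfy the quantized form of (4), and

$$\mathrm{TV}(Q^{[k]},Q'^{[k]})\le2\liminf_rb_r.$$

The densities $dQ^{[k]}/dP^{[k]}$ form a martingale bounded in $L\log L$. They therefore converge in $L^1(P)$ to the density of a law $Q$ with these quantizations. The same argument gives $Q'$. Divergence and total variation are the limits of their quantized versions. Thus $Q\in\mathcal K_m(I_0)$, $Q'\in\mathcal K_m(I_1)$ and $\mathrm{TV}(Q,Q')\le2\liminf_rb_r$, as required.

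*Part 2.* Fix $\xi\in(0,1)$. Choose $m$ and a feasible pair whose distance is at most $2b_\Theta(\alpha)+\xi$, with regression laws $P,P'$. Mix each member of the pair with its own regression law, giving the latter weight $\xi$. By convexity, the resulting laws $Q,Q'$ satisfy (4) with $(1-\xi)\alpha$ in place of $\alpha$. They also satisfy $\mathrm{TV}(Q,Q')\le2b_\Theta(\alpha)+2\xi$.

Take $p_0+m$ disjoint blocks of $N=\lfloor p/(p_0+m)\rfloor$ features. Choose one feature $J_k$ uniformly from each block, independently, and put

$$S=\{J_k:k\in I_0\},\qquad S'=\{J_k:k\in I_1\}.$$

Generate the chosen features and the response in $Z$ and $Z'$ from $n$ independent maximal couplings of $Q$ and $Q'$. Fill all other entries with independent standard Gaussians common to both samples. Then $d(Z,Z')\le2n(b_\Theta(\alpha)+2\xi)$ with probability tending to one.

We verify the first condition of Lemma A.1 for $Z$; the argument for $Z'$ is symmetric. If $\alpha=0$, then $Q=P$ and the condition holds exactly. Suppose $\alpha>0$ and condition on $S$.

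Let $\ell_A=dQ_{I_0\cup A}/dP_{I_0\cup A}$, so that $\ell_\emptyset=1$. For a choice $J$ of the remaining $m$ features, let $L_{J,A}$ be the product of $\ell_A$ over the cases, evaluated on the corresponding columns. Write $L_J$ for this product when $A=I_0^c$. The likelihood ratio of $Z$ to $P_\vartheta$ is $L=N^{-m}\sum_JL_J$. Define

$$\Lambda=e^{n(1-\xi/2)\alpha},\qquad W_J=L_J\,1\{L_{J,A}\le\Lambda^{|A|}\text{ for all }A\},\qquad W=N^{-m}\sum_JW_J.$$

Expectations below are under $P_\vartheta$. The law of large numbers under $Q$ gives $EW\to1$.

Suppose $J$ and $J'$ agree exactly on $A$. Given the response, the active columns and the shared columns, $W_J$ and $W_{J'}$ are independent. Each has conditional mean at most $L_{J,A}1\{L_{J,A}\le\Lambda^{|A|}\}$. Thus $E(W_JW_{J'})\le\Lambda^{|A|}$. Such pairs form a fraction at most $N^{-|A|}$ of all pairs, so

$$EW^2\le(1+\Lambda/N)^m\to1.$$

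Hence $W\to1$ in $L^2$. Since $L\ge W$ and $EL=1$, we get $E|L-1|\to0$. Lemma A.1 now applies, and taking $\xi<\eta/2$ completes the proof. ∎

### Proof of Proposition 4

Fix $m$, put $t=m\kappa^2$, and define

$$U=m^{-1/2}\sum_{j\le m}x_j,\qquad V=m^{-1/2}\sum_{j>p_0}x_j,\qquad Y=y-\kappa\sum_{m<j\le p_0}x_j.$$

The triple $(U,V,Y)$ has law $P^t$ under support $I_0$, and law $(P^t)^\circ$ under support $I_1$. Under both supports, the components of $x$ orthogonal to the two sums are standard Gaussian and independent of the triple.

Let $Q\in\mathcal K_m(I_0)$ and $Q'\in\mathcal K_m(I_1)$, and let $\bar Q,\bar Q'$ be the induced laws of the triple. By data processing and convexity, $Q^*=(\bar Q+\bar Q'^\circ)/2$ is feasible for $F(t,m\alpha)$. It satisfies $\mathrm{TV}(Q^*,(Q^*)^\circ)\le\mathrm{TV}(Q,Q')$. This proves one inequality.

Conversely, let $\bar Q$ be feasible for $F(t,m\alpha)$. Extend $\bar Q$ and $\bar Q^\circ$ to laws $Q$ and $Q'$ by adding the independent Gaussian components. Their total variation distance is unchanged.

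The $m$ features outside $I_0$ are exchangeable under $Q$, so the divergence in (4) is a function $f(|A|)$. We have $f(0)=0$ and $f(m)\le m\alpha$. By the chain rule, $f(j+1)-f(j)$ is the expected divergence from $N(0,1)$ of one such feature, given $(x_{I_0},y)$ and $j$ others. By convexity, these increments are non-decreasing; this is Han's inequality. Thus $f(j)\le j\alpha$ and $Q\in\mathcal K_m(I_0)$. By symmetry, $Q'\in\mathcal K_m(I_1)$. This proves the formula for $b_\Theta(\alpha)$.

The minimum defining $F$ is attained, because the feasible set is weakly compact and total variation is lower semicontinuous. So $F(t,R)=0$ exactly when some feasible $Q$ equals $Q^\circ$. For such a law, $Q_{VY}=P^t_{UY}$, and therefore

$$\mathrm{KL}(Q\|P^t)\ge\mathrm{KL}\big(P^t_{UY}\,\|\,N(0,1)\otimes P^t_Y\big)=\tfrac12\log(1+t).$$

Equality holds when $U$ and $V$ are conditionally independent and identically distributed given $Y$. This identifies the zeros of $F$.

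At $R=0$, only $P^t$ is feasible. The computation in the first coupling of Proposition 1(2) gives $F(t,0)=\pi^{-1}\arctan\sqrt{t/2}$. Finally, $F(t,\cdot)$ is convex and vanishes from $\frac12\log(1+t)$ onward, which gives (5). ∎

## References

Chen, Y., Caramanis, C. and Mannor, S. (2013). Robust sparse regression under adversarial corruption. *Proceedings of ICML*.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Dey, B. K., Jaggi, S. and Langberg, M. (2013). Codes against online adversaries: large alphabets. *IEEE Transactions on Information Theory* 59.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics* 16.

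Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* 26.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics* 21.

Insolia, L., Kenney, A., Chiaromonte, F. and Felici, G. (2020). Simultaneous feature selection and outlier detection with optimality guarantees. arXiv:2007.06114.

Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Transactions on Information Theory* 57.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

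Nielsen, F. and Okamura, K. (2023). On f-divergences between Cauchy distributions. *IEEE Transactions on Information Theory* 69.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Transactions on Information Theory* 63.

Steinberg, Y. (1998). Resolvability theory for the multiple-access channel. *IEEE Transactions on Information Theory* 44.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics* 6.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* 55.

Werner, T. (2023). Trimming stability selection increases variable selection robustness. *Machine Learning* 112.

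Yohai, V. J. and Zamar, R. H. (1993). A minimax-bias property of the least α-quantile estimates. *Annals of Statistics* 21.
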